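# Which variables does a MAR analysis recover? A complete graphical characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mathur et al. recently connected paths in a missing-data DAG to the correctness of analyses that assume missingness at random (MAR). Their equivalence concerns the joint law of all analyzed variables, and it uses faithfulness, no-cancellation and other assumptions. They left open when such an analysis recovers a target law in the presence of incomplete auxiliary variables.

We solve this problem for DAG models with finite state spaces, assuming only complete-case positivity. Latent variables and edges between missingness indicators are allowed. Pairwise d-separations single out a set of *vulnerable* variables. In every model compatible with the DAG, the analysis recovers the joint law of all the other variables. In almost every model with sufficiently large state spaces, it misstates the marginal law of every vulnerable variable.

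Thus a target law can be recovered although MAR fails and the fitted joint law is wrong. Conversely, a target that is missing completely at random can be biased by auxiliaries that are independent of it.

## 1. Introduction

Imputation, likelihood and weighting methods commonly assume that the variables $S$ entering an analysis are MAR. If they impose no other restrictions, they estimate the same law, the *MAR-assuming functional* $p^{\rm MAR}_S$. Usually only its margin for some target variables $V\subseteq S$ is of interest. The other members of $S$ are auxiliaries, and these often have missing values of their own.

Theorem 1 of Mathur et al. [1] relates this functional to the DAG that generates the data. Its four parts together show that $p^{\rm MAR}_S$ is correct if and only if the incomplete variables are d-separated from their missingness indicators by the complete variables, a condition called VMAR. The parts use four assumptions: weak intersection, c-faithfulness, a restriction on context-specific causal irrelevance (CSCI), and no perfect cancellations. A further no-cancellation assumption extends the result to the margin of $V$ when all auxiliaries are complete. The Discussion of [1] poses the case of incomplete auxiliaries as an open problem.

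This paper gives a necessary and sufficient graphical condition that covers every margin and uses none of these five assumptions. The main difficulty is that a margin can be right while the joint law is wrong. In that situation $p^{\rm MAR}_S$ is in general known only as the solution of a nonlinear system, so one cannot test correctness by substituting the true law.

Section 2 gives the setting, Section 3 states the theorem, and Section 4 applies it to auxiliary variables. The theorem is proved in the Supplement.

## 2. Preliminaries

### 2.1. Notation

Let $C:=S^+$ be the complete members of $S$. Write the incomplete members as $X_i$, $i\in I$, and let $R_i=1$ if $X_i$ is observed and $R_i=0$ otherwise. A *stratum* is a value of $C$. All state spaces are finite.

**Assumption 1 (Complete-case positivity).** $p(R_I=1\mid s)>0$ whenever $p(s)>0$.

### 2.2. DAGs with missing data

The DAG $G$ contains $S$, the $R_i$, and any number of other nodes. These may be latent variables, variables left out of the analysis, or the missingness indicators of the latter. All indicators are binary. As in [1], no indicator is an ancestor of a member of $S$. A structural causal model (SCM) is *compatible* with $G$ if each node is a function of its parents and an independent error.

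We use two standard facts about d-separation, denoted $\perp_G$. It satisfies decomposition, weak union, contraction and composition [2]. Also, two nodes are d-connected given a set exactly when they are joined by a walk whose colliders lie in the set and whose other interior nodes do not [3]. A walk may repeat nodes.

### 2.3. The MAR-assuming functional

MAR requires the probability of each missingness pattern, given $S$, to depend only on the values observed under that pattern. Exactly one MAR law satisfying Assumption 1 reproduces the observed-data distribution ([4]; see Lemma S1). Its margin for $S$ is $p^{\rm MAR}_S$, which we also call the *fit* and write as $q$.

## 3. Graphical conditions equivalent to bias

**Definition 1 (Arrows).** For distinct $i,j\in I$, draw

- a *weak arrow* $i\rightsquigarrow j$ if $X_i\not\perp_G X_j\mid C,R_i$;
- a *strong arrow* $i\Rightarrow j$ if $X_i\not\perp_G R_j\mid C,R_i$.

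**Definition 2 (Vulnerable variables).** $X_i$ is *vulnerable* in either of two cases:

- *Own-indicator case:* $X_i\not\perp_G R_i\mid C$.
- *Cycle case:* following zero or more arrows from $i$ leads to a directed cycle of arrows, at least one of which is strong.

Let $S^\circ$ comprise $C$ and the incomplete variables that are not vulnerable. It can be found with $O(|I|^2)$ d-separation queries.

**Theorem 1 (Variables recovered by a MAR analysis).**

1. In every SCM compatible with $G$ that satisfies Assumption 1, $p^{\rm MAR}_S(s^\circ)=p(s^\circ)$ for all $s^\circ$.
2. There is an integer $N$ with the following property. Fix state spaces with at least $N$ values at each non-indicator node. For all strictly positive conditional probability tables outside a Lebesgue-null set, the margin of $p^{\rm MAR}_S$ is incorrect for every vulnerable variable.

The table gives examples with target $Y$, incomplete auxiliaries $Z$ and $Z'$, and no complete variables. A bidirected edge denotes a latent common cause. Indicators not mentioned are isolated.

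| | Edges of $G$ | Arrows | $p(y)$ always recovered? |
|---|---|---|---|
| (a) | $Y\leftrightarrow Z\leftrightarrow R_Z$ | $Y\rightsquigarrow Z\rightsquigarrow Y$ | Yes |
| (b) | (a) and $R_Z\to R_Y$ | As in (a) | Yes |
| (c) | (a) and $R_Y\to R_Z$ | As in (a), and $Z\Rightarrow Y$ | No |
| (d) | $Y\to Z\to R_Z$ | As in (a), and $Y\Rightarrow Z$ | No |
| (e) | $Y\to R_Z$ | $Y\Rightarrow Z$ | Yes |
| (f) | (e), $Z\to R_{Z'}$ and $Z'\to R_Z$ | $Y\Rightarrow Z\Rightarrow Z'\Rightarrow Z$ | No |

In all six graphs, VMAR fails and $Y$ is independent of $R_Y$, so neither property decides the question. In (a) and (b), the law of $Y$ is recovered although that of $Z$ generally is not. Graphs (b) and (c) differ only in the direction of one edge between indicators. In (f), $Y$ is independent of both auxiliaries and lies on no cycle, yet it is biased.

### 3.1. Connections to existing literature

Strong arrows resemble the cross-indicator paths of [1], but they do not condition on the other incomplete variables. Under VMAR there are no strong arrows and $S^\circ=S$. Graph (e) shows that the no-cancellation assumption of [1] can exclude almost all models of a DAG: MAR generically fails there, yet the fit is always correct.

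For a given distribution, the joint fit is correct exactly when the pattern probabilities, each conditioned on its own observed values, sum to one. This is shown in [1] and by Morikawa et al. [5], who trace the condition to Kano. For conditional means with incomplete auxiliaries, Mathur et al. [6] give a necessary and sufficient covariance condition involving the MAR weights. They also show, barring edge cases, that the mean of a sole incomplete target is biased if MAR already fails without the incomplete auxiliaries. That result corresponds to the own-indicator case of Definition 2. Neither [5] nor [6] gives a complete graphical criterion.

Bias from complete auxiliaries that are colliders is also known [7]. The form of Theorem 1(2), and the device of sending a signal along a d-connecting walk, follow the completeness proofs for d-separation [8, 9].

## 4. Identification using incomplete auxiliary variables

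Take $S=V\cup Z$. Call the auxiliary set $Z$ *valid* if $p^{\rm MAR}_{V\cup Z}(v)=p(v)$ in every compatible SCM satisfying Assumption 1.

**Corollary 1 (Valid auxiliary sets).** The following are equivalent:

1. $Z$ is valid.
2. No member of $V$ is vulnerable.
3. Each univariate margin of $V$ is recovered in every such SCM.
4. The joint law of $V$ and the complete auxiliaries is recovered in every such SCM.

*Proof.* Theorem 1(1) shows that (2) implies (4). Marginalizing gives (1) and then (3). By Theorem 1(2), (3) implies (2). ∎

**Corollary 2 (Incomplete auxiliaries cannot create validity).** Removing incomplete members from a valid set leaves a valid set.

*Proof.* The conditioning sets in Definitions 1 and 2 do not change, so no variable becomes vulnerable. ∎

In practice, one can first choose the complete auxiliaries and check Definition 2. If the check succeeds, incomplete auxiliaries may be added exactly when they give no target a route to a cycle with a strong arrow.

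## 5. Discussion

Theorem 1 determines the largest set of variables whose law a DAG guarantees a MAR analysis to recover. It does not replace the characterization of MAR itself in [1]. Mechanisms with CSCI, such as monotone dropout, can be exceptions to the generic statement in part (2), and [1] can certify them. We have not treated continuous variables, the smallest possible $N$, or the size of the bias.

# Supplement: Theoretical results

Section S2 proves part (1). For part (2), we extract a minimal structure from $G$ (S3), build a biased model on it (S4), and realize that model in one stratum of $G$ (S5). Section S6 passes to marginal and generic bias.

## S1. Additional preliminaries

An *observation* $o$ is a pattern together with its observed values, and $P(o)$ is its probability. Let $\Omega$ be the support of $S$. For a measure $m$ on $\Omega$, let $m(o)$ be the mass of the points $s$ that agree with $o$, written $s\in o$.

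**Lemma S1 (The fit; cf. [4]).** The fit is the unique positive solution of
$$\sum_{o\ni s}\frac{P(o)}{q(o)}=1\qquad(s\in\Omega).\tag{1}$$
It maximizes $\sum_oP(o)\log q(o)$ over laws on $\Omega$, and it is real-analytic in $P$ for fixed $\Omega$. Moreover, $q(c)=p(c)$, and $q(\cdot\mid c)$ is the fit within stratum $c$. A variable that is constant in a stratum does not affect the fit there.

*Proof.* Because of the complete cases, $\sum_oP(o)\log m(o)-\sum_sm(s)$ has negative definite Hessian on $(0,\infty)^\Omega$. It tends to $-\infty$ at the boundary and at infinity. Its unique critical point therefore solves (1), and is analytic in $P$ by the implicit function theorem.

Multiplying (1) by $q(s)$ and summing over a stratum gives $q(c)=p(c)$. The summands of (1) are then the pattern probabilities of a MAR law that reproduces $P$. Conversely, the pattern probabilities of any such law have this form. The remaining claims are read off from (1). ∎

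An indicator is *free* if it is independent of all other analyzed variables and their indicators. Its *rate* is its probability of being 1. *Thinning* an indicator by $\lambda$ multiplies it by an independent Bernoulli($\lambda$) variable. The subscript $-k$ omits $X_k$ and $R_k$.

An index $k$ is *biased* if $q(x_k)\ne p(x_k)$ for some $x_k$. It is *influential* if the margin $q_{-k}$ differs from the fit obtained after discarding $X_k$ and $R_k$.

**Lemma S2 (Changing a rate).**

(a) If $R_k$ is thinned by $\lambda\to0$, then $q_{-k}$ tends to the fit with $k$ discarded.

(b) If $R_k$ is free and $k$ is biased, then $k$ is influential.

(c) If $R_k$ is free and $k$ is unbiased at every rate, then $E[q^1(x_k\mid O_{-k})]=p(x_k)$, where $q^1$ is the fit at rate 1.

*Proof.* (a) Compare the log likelihood of the fit with that of any positive law on $\Omega$. The terms with $R_k=1$ are nonpositive for the former and tend to zero for the latter. So every limit point of $q_{-k}$ maximizes the likelihood with $k$ discarded.

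(b) If $k$ is not influential, $q$ solves (1) both at the given rate and at rate 0. By linearity in $P$, it solves (1) at rate 1, where $k$ is unbiased.

(c) By (1), the fit at rate $\lambda$ satisfies
$$q^\lambda(x_k)=\lambda p(x_k)+(1-\lambda)E[q^\lambda(x_k\mid O_{-k})].$$
Cancel $1-\lambda$ and let $\lambda\to1$. ∎

## S2. Theorem 1(1): Correctness

Let $K$ comprise the non-vulnerable indices and all indices reachable from them. Order its strongly connected components $B_1,\dots,B_T$ so that arrows between components point to earlier ones. No component contains a strong arrow. Put $J_t=I\setminus(B_1\cup\dots\cup B_t)$. By composition,
$$X_i\perp_G(R_{B_t\setminus i},X_{J_t},R_{J_t})\mid C,R_i\qquad(i\in B_t).\tag{2}$$

Work within a stratum, and abbreviate $B=B_t$ and $J=J_t$. For $D\subseteq B$, weak union and composition give
$$X_D\perp_G(R_{B\setminus D},X_J,R_J)\mid C,R_D.$$
Put $\mu_B=p(x_B\mid R_B=1)$. The observed law on $B\cup J$ then factors as
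$$P(o_B,o_J)=\mu_B(o_B)\,P(r_B,o_J).$$
Let $q_J$ be the fit on $J$ alone. Substituting $\mu_B\otimes q_J$ in (1) and summing over $r_B$ shows that it is the fit on $B\cup J$. By induction, $q=\mu_{B_1}\otimes\dots\otimes\mu_{B_T}\otimes q_{J_T}$.

Let $V_t$ be the non-vulnerable variables of $B_t$. Each satisfies $X_i\perp_GR_i\mid C$. Contraction with (2), followed by composition, gives $V_t\perp_G(R_{B_t},X_{J_t})\mid C$. So $\mu_{B_t}$ has the true margin for $V_t$, and the $V_t$ are independent given $C$. Hence $q(s^\circ)=p(s^\circ)$. ∎

## S3. The structure behind a vulnerable variable

Fix a vulnerable variable $Y$. A walk is *open* if it is d-connecting given $C$. It is *clean* if, in addition, its interior contains neither an incomplete variable nor one of its endpoints. A walk has a *head* at an endpoint if its edge there points into that endpoint, and otherwise a *tail*.

No member of $S$ descends from an indicator. Hence an open walk that leaves an indicator along an outgoing edge continues as a directed path to an endpoint, and meets no member of $S$ on the way.

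A *loop* at $i$ is a clean walk from $X_i$ to $R_i$. For $i\ne j$, there are three kinds of *link* from $i$ to $j$:

- A *value link* is a clean walk from $X_i$ to $X_j$.
- A *direct link* is a clean walk from $X_i$ to $R_j$ that avoids $R_i$.
- An *indirect link* is a loop at $i$ together with a *bridge*, meaning a clean walk from $R_i$ to $R_j$ with a head at $R_i$.

The last two are *indicator links*. An indicator link is *pointed* if it has a head at $R_j$. An unpointed one is indirect, and its bridge is a directed path from $R_j$ to $R_i$.

A *core* is one of the following:

- A *ring* is a cycle of links through at least two distinct indices that includes an indicator link.
- A *type 1 trap* on $(i,j)$, $i\neq j$, is an open walk from $X_i$ to $R_j$ whose interior contains $X_j$ and no other incomplete variable. It begins with a value link from $i$ to $j$ and ends with a loop at $j$.
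- A *type 2 trap* on $(i,j)$ is a pointed link from $i$ to $j$ together with a loop at $j$.

A *lasso* has distinct indices, relabeled $1,\dots,n$ with $X_1=Y$. It consists of a *stem* of links from $k$ to $k+1$ for $k<m$, and a core on $\{m,\dots,n\}$. A ring is numbered in cyclic order. Any chain of links from $Y$ to a member of a core yields a lasso.

Each index *owns* the link leaving it, except that the $j$ of a trap owns its loop. If the link of a type 2 trap is indirect, reversing its bridge exchanges $i$ and $j$. In that case we take $i=m$.

**Lemma S3 (Existence).** Either $Y$ has a loop or a lasso exists.

*Proof.* Suppose neither holds. Let $K$ be the indices reachable from $Y$ by links, including its own. No core meets $K$.

Let $i\in K$, and take an open walk from $X_i$ that does not return to $X_i$. Successive distinct incomplete variables on it are joined by value links. Suppose it ends at $R_j$ and is not clean, and let $X_k$ be its last incomplete variable. The rest of the walk avoids $R_k$, since otherwise we obtain a type 1 trap. So $k\ne j$, and the rest is a direct link from $k$ to $j$. If $j=i$, this gives a ring. Consequently, for $i\in K$:

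(A) An open walk from $X_i$ to $R_i$ yields a loop at $i$.

(B) An open walk from $X_i$ to $T\in\{X_j,R_j\}$, $j\ne i$, that avoids $R_i$ yields a chain of links from $i$ to $j$. The chain includes an indicator link if $T=R_j$.

By (A), $Y$ is not in the own-indicator case. We now show that the conclusion of (B) holds for every arrow leaving $i\in K$.

Take a walk from $X_i$ to $T$ that is d-connecting given $C,R_i$. We may assume it visits $R_i$. By (A), $i$ has a loop. There is also an open walk $\sigma$ from $R_i$ to $T$ that has a head at $R_i$ and does not return there. Choose $\sigma$ shortest.

If $\sigma$ contains no incomplete variable, it is a bridge and we are done. Otherwise let $X_k$ be its first one. If $k=i$, apply (B) to the rest of $\sigma$. If $k\ne i$, the part before $X_k$ must visit $R_k$, since otherwise its reversal gives a type 2 trap. Thus $\sigma$ begins with a bridge to $R_k$, and $k\in K$. If $k=j$, we are done. If not, the part after $X_k$ avoids $R_k$ by minimality, and (B) applies to it.

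The cycle case would therefore give a closed chain of links in $K$ that includes an indicator link. Such a chain contains a ring, a contradiction. ∎

A *feed* of $R_k$ is a maximal directed segment by which a walk of the lasso ends with a head at $R_k$. Indicators other than $R_1,\dots,R_n$ are *spare*. Every occurrence of a spare indicator on the lasso lies on a feed.

**Lemma S4 (Normal form).** If a lasso exists, then one exists with the following properties.

(a) None of $R_1,\dots,R_n$ is interior to any of its walks.

(b) Suppose $k$ owns a loop, alone or within an indirect link. Then no pointed stem or ring link enters $k$. If a value link of the stem or ring enters $k$, then both it and the loop have heads at $X_k$.

(c) If two of its indicator links enter the same index, both are pointed.

(d) A spare indicator on feeds of two different indicators is the source of a bridge and occurs nowhere else.

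*Proof.* Let $n$ be the least number of indices in any lasso.

**Property (a).** Take a lasso with $n$ indices and least total walk length. Suppose $R_b$, $b\le n$, is interior to a walk owned by $k$. Then $b\ne k$. Truncating there gives an indicator link from $k$ to $b$ that is shorter than what $k$ owns. If $k<m$ or the core is a ring, substituting this link and dropping unused parts gives a smaller lasso. The same is true in each remaining case, where $k$ belongs to a trap:

- If $(k,b)=(j,i)$, the new link and the link from $i$ to $j$ form a ring.
- If $(k,b)=(i,j)$, we truncated the loop of an indirect link. The new direct link replaces that link.
- If $b<m$, and $k=m$ or $k=j$, the new link closes a ring at $b$.
- If $b<m$ and $k=n=i$, the link of the trap is direct. Its segment from $R_b$ to $R_j$, reversed, is a bridge for $j=m$, which closes a ring at $b$.

So some lasso with $n$ indices satisfies (a). Among all of these, choose one whose core is a trap if possible. Subject to that, minimize the total length of the bridges. This choice gives:

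(★) Suppose there is a trap on indices $a<b\le n$ whose walks have none of $R_1,\dots,R_n$ in their interiors. Then our core is a trap on $\{a,b\}$.

Indeed, the links from 1 to $a$ and that trap form a lasso with $a+1$ indices that satisfies (a).

**Property (b).** A pointed link into $k$ forms a type 2 trap with the loop. A value link and the loop concatenate into a type 1 trap unless both have heads at $X_k$. For a stem or ring link, either outcome contradicts (★).

**Property (c).** The two links come from $m-1$ and $n$. If one is unpointed, its owner has a loop, and its bridge is a directed path from $R_m$ to the owner's indicator. Appending this path to the other link gives a type 2 trap on $\{m-1,n\}$. This yields a lasso with $m<n$ indices.

**Property (d).** Consider two distinct occurrences of a spare indicator, on feeds of $R_a$ and $R_b$ with $a\ne b$.

If they have the same owner, it owns an indirect link. Either both occurrences are on the bridge, which can be shortened, or switching from the loop to the bridge gives a direct link. Both reduce the bridge length.

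So let their owners be $k<k'$, respectively. By switching feeds, each owner obtains a pointed link to each of $a$ and $b$, or a loop when that index is its own.

Suppose $\{a,b\}$ meets $\{k,k'\}$. We then have a type 2 trap on $\{k,k'\}$, so by (★) our core is a trap on these indices. It has feeds of two indicators, so it is of type 2 with an indirect link. Switching from the loop at $j$ to the feed of $R_i$ gives a direct link from $j$ to $i$. With the loop at $i$, this is a trap without a bridge, a contradiction.

Otherwise $a=k+1<k'$. The link from $k'$ to $a$ closes a ring, so $k'=n$ and $b=m\notin\{k,k+1\}$. The link from $k$ to $m$ then either closes an earlier ring or skips part of the stem. Both contradict the minimality of $n$. ∎

## S4. A biased model on a lasso

Fix a lasso in normal form. We construct a law of $(X_k,R_k)_{k\le n}$, called a *template*, from unobserved *signals* $\xi_k$. Unless stated otherwise, all random choices are independent.

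### S4.1. Rings

**Lemma S5 (The basic ring).** Let $X_1,\dots,X_r$ be independent Bernoulli($\varepsilon$) variables. Given $X$, let the indicators be independent with $p(R_k=1\mid X)=\theta^{X_{k-1}}$, where $\theta=2/3$ and indices are cyclic. For small $\varepsilon>0$, every index is biased.

*Proof.* For $r=1$, the fit is $p(x_1\mid R_1=1)$, which is incorrect. Let $r\ge2$ and $A=\{1,\dots,r\}$. Identify a pattern with its set $D$ of observed indices, and let $1_B$ be the indicator vector of $B$. For now, give $X_k$ its own parameter $\varepsilon_k$.

The probability $g_D(x)=p(R=D\mid X_D=x_D)$ is a cyclic product of entries of $2\times2$ stochastic matrices, whose determinants are $(\theta-1)(x_k-\varepsilon_k)$. Summing over $D$ gives the trace of their product, which is one plus its determinant.

Put $\kappa=(\theta-1)^r$, $q=p(1+\delta)$ and $\delta_D=E[\delta\mid X_D]$. Then (1) becomes
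$$\sum_Dg_D(x)\frac{\delta_D(x)}{1+\delta_D(x)}=\kappa\prod_k(x_k-\varepsilon_k).\tag{3}$$
The coefficients extend polynomially to $\varepsilon_1=\dots=\varepsilon_r=0$. At that point $\delta_D(1_B)=\delta(1_{B\cap D})$, and (3) is solved by
$$\delta(1_B)=0\quad(B\ne A),\qquad\delta(1_A)=a:=\frac1{(-2)^r-1}.$$
The Jacobian is triangular under inclusion, with positive diagonal. So this solution extends analytically. For small positive parameters it gives a positive solution of (1), which is the fit.

If $\varepsilon_k=0$, the equations with $x_k=0$ form a closed subsystem whose locally unique solution is zero. Hence $\delta(1_B)$ is divisible by $\prod_{k\notin B}\varepsilon_k$. Setting every $\varepsilon_k=\varepsilon$, we obtain constants $a_B$, with $a_A=a$, such that
$$\delta(1_B)=\varepsilon^{r-|B|}\big(a_B+O(\varepsilon)\big),$$
$$\delta_D(1_B)=\varepsilon^{r-|B\cap D|}\Big(\sum_{F:\,F\cap D=B\cap D}a_F+O(\varepsilon)\Big).$$

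Let $M(B,F)=p(R\cap F=B\mid X=1_B)$. Only patterns $D\supseteq B$ contribute to the coefficient of $\varepsilon^{r-|B|}$ in (3) at $x=1_B$. Comparing these coefficients, and using $\theta^ra=\kappa(1+a)$ for $B=A$, gives
$$\sum_{F\supseteq B}M(B,F)a_F=\kappa(-1)^{r-|B|}+\kappa a\,1\{B=A\}.\tag{4}$$

Put $y_B=1\{1\in B\}\theta^{-1\{r\in B\}}$. Then
$$\sum_{B\subseteq F}y_BM(B,F)=1\{1\in F\}.$$
To see this, note that $M(B,F)$ has one factor for each $k\in F$, and $y_B$ cancels the factor for $k=1$. Sum over membership in $B$ of the other indices of $F$, in decreasing order. Each remaining factor sums to one.

Multiplying (4) by $y_B$ and summing gives
$$\sum_{F\ni1}a_F=\kappa\big[(\theta^{-1}-1)1\{r=2\}+a/\theta\big]\ne0.$$
This is the coefficient of $\varepsilon^r$ in $q(X_1=1)-p(X_1=1)$. Symmetry covers the other indices. ∎

In a general ring, let $k^-$ be the predecessor of $k$. Call $k$ a *relay* if the link from $k^-$ is an indicator link. Otherwise call it a *collider* if that link and the walk that $k$ owns at $X_k$ both have heads there, and a *transmitter* if not.

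| Role | Signal $\xi_k$ | Value $X_k$ | Indicator $R_k$ |
|---|---|---|---|
| Relay | Bernoulli($\varepsilon$) | $\xi_k$ | 1 with probability $\theta^{\xi_{k^-}}$ |
| Transmitter | $\xi_{k^-}$ | $\xi_k$ | Free |
| Collider | Fair bit | $*$ with probability $\eta1\{\xi_{k^-}=\xi_k\}$, otherwise $(\xi_{k^-},\xi_k)$ | Free |

Here $0<\eta<1$, and $\varepsilon$ is given by Lemma S5 with $r$ the number of relays.

The ring is *cut* if we discard a relay or collider, or hold a signal constant. It is also cut if a non-relay $X_k$ always displays the pair $(\xi_{k^-},\xi_k)$, with these two signals made independent. In the last case, regard $X_k$ as two variables with a common indicator.

*A cut ring has a correct fit.* Indeed, the cut and the indicator links divide it into linearly ordered runs. In the DAG with the signals as latent roots, weak arrows stay within a run and strong arrows lead to the next run. No variable is d-connected to its own indicator. So Theorem 1(1) applies.

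**Lemma S6 (General rings).** Any index $k$ of a ring is biased for some choice of $\eta$ and the rates, and influential for some choice.

*Proof.* **Bias.** Give every collider other than $k$ rate 1. Discard every transmitter other than $k$. By Lemma S2(a), these can be restored at small rates without losing a bias.

A stratum in which a complete collider differs from $*$ is a cut ring and contributes no bias. Work in the remaining stratum. There, each complete collider identifies its two signals, and the law of the relay signals is unchanged.

If $k$ is a relay, Lemma S5 applies. If $k$ is a transmitter, $X_k$ equals the value of a relay, so $k$ is biased at small rates by Lemma S2(a).

Suppose $k$ is a collider. The event $X_k=*$ has probability $t=\eta/2$ and is independent of the relay values, whose law we denote by $p$. Given this event, their fit is $p+\Delta$, where $\Delta\ne0$ does not depend on $t$. Given any other value of $X_k$, the ring is cut. At rate 1, therefore,
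$$q^1(*\mid o)=t\,\frac{p(o)+\Delta(o)}{p(o)+t\Delta(o)}.$$
If $k$ were unbiased at every rate, Lemma S2(c) would give
$$E\left[\frac{\Delta(O_{-k})}{p(O_{-k})+t\Delta(O_{-k})}\right]=0.$$
The law of $O_{-k}$ does not depend on $t$, so the left side is strictly decreasing in $t$. The equation thus fails for some $\eta$.

**Influence.** If $k$ is a relay or collider, make another index biased. Discarding $k$ cuts the ring and removes that bias. If $k$ is a transmitter, make a relay biased with $k$ discarded, as above. Giving $k$ rate 1 fixes a signal in each stratum and removes that bias. ∎

### S4.2. Traps

Let $X_i=\xi_i$ be a fair bit with a free indicator, and let $p(R_j=1\mid\xi_i)=(1+2\xi_i)/4$. In type 1, put $X_j=\xi_i$. In type 2, let $X_j$ be $\xi_i$ flipped with probability $1/4$.

When $R_i$ has rate 1, MAR holds, so $q^1=p$. But $E[p(X_i=1\mid O_{-i})]>1/2$. By Lemma S2, $i$ is biased and influential at some rate. Then $j$ is influential too, since discarding it removes the bias.

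### S4.3. The stem

Let $P_0,P_1$ be two models on the same indices, with fits $q_0,q_1$. Put $\ell(o)=q_1(o)/q_0(o)$ wherever both are positive. Call the pair *calibrated* if
$$P_1(\ell=t)=tP_0(\ell=t)\qquad\text{for all }t>0.$$
A *mixture* of the pair adds a variable $X_h=\xi_h\sim\text{Bernoulli}(\alpha)$ with a free indicator, and generates everything else from $P_{\xi_h}$.

**Lemma S7 (Mixtures).** If the pair is not calibrated, then $h$ is biased for some $\alpha\in(0,1)$ and some rate.

*Proof.* Suppose $h$ is always unbiased. By Lemma S2(c), for every $\alpha$,
$$0=\sum_o\frac{P_0(o)q_1(o)-P_1(o)q_0(o)}{\alpha q_1(o)+(1-\alpha)q_0(o)}
=\sum_t\frac{tP_0(\ell=t)-P_1(\ell=t)}{1-\alpha+\alpha t}.$$
Here we used that $q_z(o)=0$ implies $P_z(o)=0$. The functions $(1-\alpha+\alpha t)^{-1}$ of $\alpha$ are linearly independent for distinct $t$. So the pair is calibrated. ∎

**Lemma S8 (Propagation).** There is a template in which index 1 is biased.

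*Proof.* Start with the core and add the stem indices in reverse order. Let $P$ be the template on $k,\dots,n$. We add $h=k-1$ so that it is biased and has a free indicator. It is then influential by Lemma S2(b).

Each step needs at most one of these two properties of $k$. At the first step, Sections S4.1 and S4.2 supply whichever is needed. For the $j$ of a type 2 trap, Lemma S4(b,c) leaves only case 5, which needs influence.

Use the first applicable case below. In cases 1–5, we give an uncalibrated pair and apply Lemma S7.

**Case 1: an indicator link enters the $j$ of a type 1 trap.** Keep $X_i=X_j=\xi_i$ and the law of $\xi_i$ given $R_j$. Give $R_i$ rate $1/2$, and set $P_z(R_j=1)=(1+z)/3$. The fit $q_z$ is the law of $\xi_i$ given that something is observed, and these two laws differ. Thus $\ell=1$ only when nothing is observed. That event has different probabilities under $P_0$ and $P_1$.

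**Case 2: a value link enters the $j$ of a type 1 trap.** Let $P_1$ be the trap template with $R_i$ at rate 1. In $P_0$, replace both values by an independent Bernoulli($1/4$) bit, writing $X_j$ in new symbols. Both fits are correct. The ratio $\ell$ is defined only on $R_j=0$. There the two observed laws agree, but $\ell\ne1$.

**Case 3: any other indicator link.** Let $k$ be influential and $P_1=P$. Obtain $P_0$ by thinning $R_k$ enough that $q_0\ne q_1$. Then $t=\min_\Omega q_1/q_0<1$.

Each $\ell(o)$ is a weighted average of $q_1(s)/q_0(s)$ over $s\in o$. So if a thinned observation has $\ell=t$, the unthinned one does too. Hence $P_1(\ell=t)\ge P_0(\ell=t)>0$, which rules out calibration.

**Case 4: a value link with a head at a non-relay $k$ of a ring.** Let $k$ be influential and $P_1=P$. Let $P_0$ be the cut ring in which $X_k$ displays two independent signals in new symbols. Each signal keeps its marginal law. Give $R_k$ a common rate $\lambda<1$ in both models.

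The ratio $\ell$ is defined only on $R_k=0$. Neither $q_0$ nor the two laws conditional on $R_k=0$ depend on $\lambda$. Calibration at every $\lambda$ would therefore confine the values of $\ell$ at observations of positive $P_1$-probability to one finite set. By continuity, $q_{1,-k}$ would be constant in $\lambda$. By Lemma S2(a), this contradicts influence.

**Case 5: a value link such that both it and the walk that $k$ owns at $X_k$ have heads there.** Let $k$ be influential. Obtain $P_1$ from $P$ by thinning $R_k$ slightly, preserving influence. In $P_0$, replace $X_k$ by a new constant, so that $q_{0,-k}$ is the fit with $k$ discarded.

Again $\ell$ is defined only on $R_k=0$, where the observed laws agree. By influence, $\ell\ne1$ at some observation that misses only $X_k$. The thinning gives it positive probability.

**Case 6: any other value link.** Let $k$ be biased, and put $X_h=\xi_h=X_k$. By Lemma S2(a), $h$ is biased at small rates. ∎

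## S5. Realizing the model in the DAG

Call an SCM *regular* if every indicator can equal 1 given any values of its parents. Regularity implies Assumption 1.

**Lemma S9 (Bias in a stratum).** In some regular SCM compatible with $G$, we have $q(y\mid c)\ne p(y\mid c)$ for some $y$ and $c$.

*Proof.* If $Y$ has a loop, use Lemma S5 with $r=1$, and carry the bit $Y$ along the loop as in Step 1. Otherwise use the template of Lemma S8.

In the latter case, call $k$ *masked* if it owns an indirect link or is the $j$ of a type 2 trap. Index 1 is not masked. For masked $k$, let $b_k$ be $\xi_k$ in the first situation, and the noisy copy of $\xi_i$ in the second. The walks of the lasso deliver $b_k$ to $R_k$, but not to $X_k$. By analyticity, we can thin the masked indicators by a common factor of at most $1/2$ and keep index 1 biased.

**Step 1: Signals.** Each link carries its signal, on the bridge if the link is indirect. Unpointed links are treated in Step 3. The walk of a type 1 trap carries $\xi_i$. The loop of a masked index carries a new fair bit $u_k$.

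Concatenate the two walks at each transmitter. Do the same at $X_k$ in case 6 if the incoming link has a head there. The resulting walks are open.

Split each walk at its colliders, which lie in $C$. Each piece is directed outward from a source. The source of one piece generates the signal. We choose the piece through $X_k$ when $X_k$ must originate or replace the signal, as in cases 2, 4 and 6. In case 2, the replacement occurs at the last visit to $X_j$, where the loop has a head by Lemma S4(b). The other sources draw independent uniform guesses.

Give each visit to a non-indicator node its own coordinate, and copy values along the edges. Each collider of a walk records whether its two inputs agree. Let $c$ be the stratum where all agree. There every guess is right and contributes a constant probability factor. So the signals have their prescribed law.

**Step 2: Values.** Compute each $X_k$ as in the template, using $u_k$ in place of $b_k$ if $k$ is masked. The node $X_k$ must also hold any signal that it passes along a tail. In every case this signal is a function of the value just computed, so nothing extra is observed. By Lemma S4(b), $u_k$ enters no value other than $X_k$.

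**Step 3: Indicators.** Draw each unmasked $R_k$ as in the template. For masked $k$, let $R_k$ be the product of $1\{u_k=b_k\}$ and a coin with twice the template probability. The events $\{u_k=b_k\}$ are independent fair coins, independent of the signals. So the indicators have their template law, and each $X_k$ has its template value whenever it is observed.

For an unpointed link from $h$ to $k$, draw $R_k$ with $\xi_h$ averaged out, and send $R_k$ down the bridge. Then draw $\xi_h$ from its conditional law given $R_k$, for use in computing $R_h$. This gives the same joint law, because $\xi_h$ is independent of the other signals and template indicators given $R_k$. That independence holds by construction in case 1, and by Lemma S4(c) otherwise. No other node needs $\xi_h$, since $h$ is masked.

By Lemma S4(a), none of $R_1,\dots,R_n$ has to relay another signal. By Lemma S4(b), each has at most two feeds, and each feed carries one bit. If the two feeds share a spare indicator, compute $R_k$ at the first shared one and pass on the result. By Lemma S4(d), each spare indicator then holds only one bit.

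**Step 4: Regularity.** Make all unused nodes constant. In stratum $c$, the observed law on $1,\dots,n$ and the true law of $Y$ are those of the template. The support of the values is also the same. This is because the bits $b_k$, like the $u_k$, can take every combination of values given the other inputs to the values.

Finally, override each indicator by 1 with a small probability. This preserves the support of $S$, so the bias persists by continuity. The constant incomplete variables do not affect the fit. ∎

## S6. Theorem 1(2): Marginal and generic bias

**Lemma S10 (Removing cancellation across strata).** If $Y$ is biased in a stratum of some regular SCM on $G$, then it is marginally biased in some regular SCM on $G$.

*Proof.* We use induction on the number of nodes. Let $c$ be the biased stratum. Modify the SCM so that all children of complete nodes behave as if $C=c$. Let each complete node $C_l$ report $*$ if its equation would have returned $c_l$. Otherwise let it report the values of its parents outside $C$.

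The all-$*$ stratum has the same law as the original stratum $c$. If no other stratum is biased for $Y$, then $Y$ is marginally biased. This includes the case $C=\emptyset$.

Otherwise, take a biased stratum in which some $C_l$ reports its parents. These do not include $Y$, since a constant is unbiased. Form $G'$ by deleting $C_l$ and declaring its parents complete. Their indicators, if any, remain as unanalyzed nodes. The chosen stratum has the law of a stratum of a regular SCM on $G'$. By induction, $Y$ is marginally biased in some regular SCM on $G'$.

Extend that SCM to $G$ by letting $C_l$ always report its parents, with its children ignoring it. The strata correspond, and the incomplete parents of $C_l$ are constant in each. By Lemma S1, the fit for $Y$ is unchanged. ∎

*Proof of Theorem 1(2).* Lemmas S9 and S10 give a regular SCM in which $Y$ is biased. We first make it strictly positive, which requires control of the fit as the support changes.

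Override every indicator by 1 with probability $1-t$. The bias is analytic in $t$ and nonzero at $t=1$, so it is nonzero for some arbitrarily small $t$. Fix such a $t$ with $t|I|<\beta:=2^{-|I|-2}$.

Embed the state spaces in any larger ones, letting indicators equal 1 at new parent values. Mix every conditional probability table with the uniform table, using weight $\gamma$. For small $\gamma$, we have $p(R_I\ne1\mid s)\le\beta$ for all $s$.

The complete-case term of (1) is at most one, so $q\ge p/2$. The other terms therefore sum to at most $2^{|I|}\cdot2\beta=1/2$. The complete-case term is then at least $1/2$, so $q\le2p$.

As $\gamma\to0$, every limit point of $q$ thus has the original support and solves (1) there. Hence the fits converge to the biased fit, and $Y$ is biased for some strictly positive tables.

The bias is a real-analytic function on the connected open set of strictly positive tables. It is not identically zero, so its zero set is Lebesgue-null. Take $N$ large enough for the construction of each vulnerable variable, and take the union of the finitely many null sets. ∎
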